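# Lag Truncation Can Make Dynamic Principal Components Diverge under Row-Specific Long Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the generalized dynamic factor model in which each of $n$ series has its own memory parameter in $[d-\Delta,d]$, where $0<\Delta\le d<1/2$, under the pervasiveness and smoothness conditions of Wen and Hurvich (2026). With at least two factors and $n\ge\log M$, truncating the population dynamic principal component filter of one series at lag $M$ has a worst-case mean squared cost of exact order
$$M^{2d-1}\min(n,M^{2\Delta})/\log^2M .$$
This cost vanishes uniformly in $n$ if and only if $d+\Delta\le1/2$. Above that threshold we construct a fixed Gaussian panel on which the error of the feasible estimator for one series diverges in probability, for example when the sample size is $T=n$, the bandwidth is $T^{-1/2}$ and $M\asymp T^{1/3}$. We also show that the filter coefficients are $O(1/|h|)$ uniformly in $n$, and that no faster uniform rate holds.

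## 1 Introduction

A factor model splits each series in a large panel into a part driven by a few common shocks and a weakly dependent remainder. In the generalized dynamic factor model (GDFM) of Forni, Hallin, Lippi and Reichlin (2000), every series responds to the shocks through its own filter. The common part is recovered by the dynamic principal components of Brillinger (1981). At each frequency one projects onto the leading eigenspace of the spectral density, and the resulting two-sided filter is cut off at a lag $M$.

Under short memory, rates for this method are given by Forni et al. (2004), by Gersing et al. (2023) with a logarithmic truncation lag, and for random fields by Barigozzi, La Vecchia and Liu (2023). Cheung (2022), Ergemen (2023) and Ammon, Hartl and Tschernig (2026) allow long memory. Their models have a static representation, so there is no projection filter to truncate.

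The closest work is Wen and Hurvich (2026), who treat the long-memory GDFM. Suppose that memory varies across rows, with maximum $d$ and range $\Delta$. They bound the $h$th filter coefficient by $C|h|^{2\Delta-1}$. When $d+2\Delta<1/2$, they bound the mean squared truncation error by $CnM^{4\Delta+2d-1}$. They regard these bounds as conservative, suggest from simulations that the coefficients decay like $|h|^{-1-\rho}$ for some $\rho>0$, and leave the row-wise case open.

This paper determines how far the two bounds can be improved. The coefficients are $O(1/|h|)$ for every $\Delta$, but the suggested faster decay cannot hold uniformly in $n$ (Proposition 1). With at least two factors and $n\ge\log M$, the worst-case truncation error has the exact order stated in the abstract, with or without a standard taper (Proposition 2). A restriction on the memory parameters is therefore necessary for consistency uniformly in $n$, and the correct one is $d+\Delta\le1/2$. Beyond it, for an explicit range of tuning parameters, the feasible estimator can diverge on a fixed panel that satisfies all the model assumptions (Proposition 3). We know of no earlier lower bound of this kind.

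The divergence comes from persistent series with nearly collinear loadings. A related effect is known in linear algebra: weighted pseudoinverses of a fixed matrix are bounded over all positive diagonal weights, but the bound is large when some rows are nearly dependent (Stewart, 1989; Todd, 1990). Row-specific memory supplies such weights, and they change with the frequency.

Section 2 gives the model and the example, and Section 3 defines the estimators. Section 4 states the results, including cases in which truncation is harmless. Section 5 concludes. The propositions are proved in Appendix A and the supporting lemmas in Appendix B.

## 2 The Model

We observe, for $1\le j\le n$ and $1\le t\le T$,
$$x_{jt}=\chi_{jt}+\xi_{jt},\qquad \chi_{jt}=(1-L)^{-d_j}G_j(L)u_t .$$
Here $u_t$ is $q$-dimensional orthonormal white noise, and $\xi_t$ is centered, stationary and independent of $u$. Let $X_t=(x_{1t},\dots,x_{nt})^\top$, $\Pi=(-\pi,\pi]$ and $z=z(\theta)=1-e^{-\iota\theta}$, so that $2|\theta|/\pi\le|z|\le|\theta|$. Powers of $z$ use the principal branch.

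A filter $\sum f_hL^h$ has transfer function $f(\theta)=\sum f_he^{-\iota h\theta}$. Omitting the factor $1/2\pi$, the spectral density of $X_t$ is
$$\Sigma=BB^*+\Sigma_\xi,\qquad B=DG,\qquad D=\operatorname{diag}(z^{-d_j}),$$
where $G$ has rows $G_j$. Matrix norms are operator norms unless marked $F$, and $\sigma_k$ denotes the $k$th singular value.

### 2.1 Assumptions

Fix $q$, numbers $0\le\tilde d<d<1/2$, and $A\ge2q+4$. Put $\Delta=d-\tilde d$. The series to be estimated is the first.

**Assumption 1.** All $d_j$ lie in $[\tilde d,d]$. The periodic functions $G$ and $\Sigma_\xi$ are twice continuously differentiable, and for all $\theta$ and $k=0,1,2$:

1. $G^*G\succeq A^{-1}nI$ and $\|G^{(k)}\|\le A\sqrt n$;
2. $\Sigma_\xi\succeq A^{-1}I$ and $\|\Sigma_\xi^{(k)}\|\le A$;
3. $\max_j\|G_j\|\le A$ and $\|G_1'\|\le A$.

**Remark.** These are the second-order conditions of Wen and Hurvich for their row-wise case, with uniform constants. The bound on $G_1'$ is automatic for a fixed series in a fixed infinite panel.

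The positive constants $c$ and $C$ depend only on $q,\tilde d,d,A$ and the spectral window of Section 3. All bounds are asserted for $n$ and $M$ larger than such a constant.

### 2.2 A Panel with Nearly Collinear Persistent Rows

Partition the rows into groups $S_0,\dots,S_{q+1}$ of sizes $n_0,\dots,n_{q+1}$, where $q\ge2$, $1\in S_0$, and $n_k\ge n/(2q+4)$ for $k\ge1$. Take $0<\delta\le\Delta$ and $0<\epsilon_j\le1$, and set
$$
\chi_{jt}=\begin{cases}
(1-L)^{-d}u_{2t}, & j\in S_0,\\
(1-L)^{-d}u_{1t}, & j\in S_1,\\
(1-L)^{-(d-\delta)}(u_{1t}+\epsilon_ju_{2t}), & j\in S_2,\\
(1-L)^{-\tilde d}u_{2t}, & j\in S_3,\\
(1-L)^{-d}u_{lt}, & j\in S_{l+1},\ 3\le l\le q .
\end{cases}\tag{1}
$$
All $u_{lt}$ and $\xi_{jt}$ are independent $N(0,1)$. The matrix $G$ is constant, and the groups $S_1,S_3,\dots,S_{q+1}$ make every factor pervasive. Assumption 1 therefore holds, as do the moment conditions of Wen and Hurvich.

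To see the mechanism, let $\epsilon_j\equiv\epsilon$ and write $\bar x_{k,t}$ for the average over $S_k$. Near frequency zero the group $S_3$ carries little of the variance. If $S_0$ is small, the projection then recovers $\chi_{1t}$ essentially as
$$\epsilon^{-1}\{(1-L)^{-\delta}\bar x_{2,t}-\bar x_{1,t}\}.$$
The first shock cancels in this expression. After truncation it no longer cancels, and the residue is multiplied by $1/\epsilon$. Lemma B.4 makes this precise.

## 3 Dynamic PCA Approach

Let $P(\theta)$ be the orthogonal projection onto the $q$ leading eigenvectors of $\Sigma(\theta)$. Let $K(\theta)$ be its first row, with Fourier coefficients $K_h$. The oracle estimator, its truncated version and the truncation error are
$$\chi^\infty_{1t}=K(L)X_t,\qquad \chi^M_{1t}=\sum_hw_hK_hX_{t-h},\qquad \mathcal E=\mathbb E(\chi^\infty_{1t}-\chi^M_{1t})^2 .$$

**Assumption 2.** The lag weights satisfy $0\le w_h\le1$ and $1-w_h\le A|h|/M$, and they vanish for $|h|>M$.

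Wen and Hurvich use $w_h=\mathbb 1(|h|\le M)$. Bartlett weights are also covered.

The feasible estimator starts from the smoothed periodogram
$$\widehat\Sigma(\theta)=\frac{2\pi}{TB_T}\sum_{0<|j|<T/2}W\Big(\frac{\theta-\lambda_j}{B_T}\Big)\widetilde X(\lambda_j)\widetilde X(\lambda_j)^*,\qquad \widetilde X(\lambda)=T^{-1/2}\sum_{t=1}^TX_te^{-\iota\lambda t},$$
where $\lambda_j=2\pi j/T$.

**Assumption 3.** $W$ is a symmetric Lipschitz probability density supported in $[-\rho_W,\rho_W]$, for some $\rho_W\ge1$.

Let $\widehat P(\theta)$ project onto the $q$ leading eigenvectors of $\widehat\Sigma(\theta)$, with $\widehat P(\theta)=0$ if eigenvalues $q$ and $q+1$ tie. Its first row has Fourier coefficients $\widehat K_h$. For $M<t\le T-M$, set
$$\widehat\chi_{1t}=\sum_hw_h\widehat K_hX_{t-h}.$$

## 4 Consistency and Divergence under Row-Specific Memory

### 4.1 The Oracle Estimator and Its Truncation

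**Proposition 1.** *Under Assumption 1, $\|K_h\|\le C/|h|$ for $h\ne0$. There is a fixed one-factor panel, with only the two memory parameters $\tilde d$ and $d$, for which*
$$\limsup_{|h|\to\infty}\ |h|\sup_n\|K_h\|>0 .$$

Faster decay for each fixed $n$ is not excluded, but its constant cannot be independent of $n$. Now put
$$\Gamma=\min(\sqrt n,M^\Delta),\qquad \Psi=\frac{\Gamma^2M^{2d-1}}{\log^2M}.$$

**Proposition 2.** *Let Assumption 2 hold.*

*(a) Every model satisfying Assumption 1 has $\mathcal E\le C(\Psi+n^{-1}M^{2d-1})$.*

*(b) If $q\ge2$, then for each $n$ and $M$ some model of the form (1) has $\mathcal E\ge c\Psi$.*

*Hence the worst case of $\mathcal E$ is of exact order $\Psi$ when $q\ge2$ and $n\ge\log M$.*

The oracle rate of Wen and Hurvich, which also follows from Lemma B.1, is
$$\mathbb E(\chi^\infty_{1t}-\chi_{1t})^2\le C/n.\tag{2}$$
Combining it with Proposition 2 gives the following.

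**Corollary.** *Let $q\ge2$ and $n,M\to\infty$, and let Assumption 2 hold. Then $\mathbb E(\chi^M_{1t}-\chi_{1t})^2\to0$ uniformly over Assumption 1 if and only if*
$$d+\Delta\le\tfrac12\qquad\text{or}\qquad n=o(M^{1-2d}\log^2M).$$

**Remark.** Take $\tilde d=0$. The bound of Wen and Hurvich requires $d<1/6$ and $M$ polynomially large in $n$. By the Corollary, any $M\to\infty$ suffices for $d\le1/4$. For $d>1/4$, uniform consistency requires $n=o(T^{1-2d}\log^2T)$, because $M\le T$. At $d=0.45$ this means $T$ of order at least $n^{10}$, up to logarithms, even when the spectral density is known.

### 4.2 The Feasible Estimator

**Proposition 3.** *Let $q\ge2$, let Assumptions 2 and 3 hold, and let $n,T,M\to\infty$ and $B_T\to0$, with $M<t\le T-M$.*

*(a) Suppose that*
$$M\le TB_T,\qquad \Gamma MB_T\log^2(1/B_T)\to0,\tag{3}$$
*and that $n^{-1}+M/(TB_T)=o(\Psi)$. Then, in the models of Proposition 2(b), $\mathcal E\asymp\Psi$ and*
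$$(\widehat\chi_{1t}-\chi_{1t})/\sqrt{\mathcal E}\ \Rightarrow\ N(0,1).$$
*In particular, (3) and $\Psi\to\infty$ imply $|\widehat\chi_{1t}-\chi_{1t}|\to\infty$ in probability.*

*(b) Let $T\asymp n^\kappa$, $M\asymp T^m$ and $B_T\asymp T^{-b}$, with $\kappa>0$ and $0<m<\min(b,1-b)$. Suppose that*
$$p^*=\min\Big\{\frac1{2\kappa},\ m\Delta,\ b-m\Big\}-m\Big(\frac12-d\Big)>0 .$$
*For every $p<p^*$ there is one infinite panel of the form (1), not depending on $n$ or $T$, such that $T^{-p}|\widehat\chi_{1t}-\chi_{1t}|\to\infty$ in probability.*

**Remark.** Wen and Hurvich control their estimation term by requiring
$$\sqrt nM\{B_T^{1-2\Delta}+\log T/(TB_T)\}\to0.$$
Every such tuning satisfies (3).

For an instance of part (b), take $T=n$, $b=1/2$ and $m=1/3$. Then $p^*=(d+\Delta-1/2)/3$, which is positive everywhere above the threshold. With $\tilde d=0$ and $d=0.4$, the error can grow almost as fast as $T^{1/10}$, although $\chi_{1t}$ has fixed finite variance.

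### 4.3 When Truncation Is Harmless

Fix a smooth even function $\phi_0$ with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$.

**Proposition 4.** *Let Assumptions 1 and 2 hold.*

*(a) $\mathcal E\le CM^{2d-1}\sigma_1^2(B(1/M))/\sigma_q^2(B(1/M))$. In particular, $\mathcal E\le CM^{2d-1}$ if $q=1$.*

*(b) The average truncation error over the $n$ series is at most $CM^{2d-1}$.*

*(c) Let $\phi_1(\theta)=\phi_0(M^{1/3}\theta)$ and $\widetilde K=\phi_1e_1^\top+(1-\phi_1)K$. Then*
$$\mathbb E\Big(\sum_hw_h\widetilde K_hX_{t-h}-\chi_{1t}\Big)^2\le C(n^{-1}+M^{-1/3}).$$

The row-wise simulations of Wen and Hurvich have one factor, so by (a) they cannot display the divergence. By (b), an average over series also hides it. Part (c) shows that the population filter can be repaired by leaving the lowest frequencies of $x_{1t}$ unprojected, with a cutoff that does not depend on the memory parameters.

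## 5 Conclusion

With row-specific memory and at least two factors, the truncated population filter is consistent uniformly in $n$ exactly when $d+\Delta\le1/2$. Above this threshold the feasible estimator can diverge as well.

Our upper bounds concern population filters, and the results are asymptotic. The lower bounds for the feasible estimator require $MB_T\to0$. Its behavior when $M$ is of order $1/B_T$ or larger is not addressed here.

## Appendix A. Proofs of the Propositions

The upper bounds rest on Lemmas B.1–B.3, and the lower bounds on Lemmas B.4–B.5. The lemmas do not use the propositions.

Put $\eta=\frac14\min(d,\frac12-d)$, $\langle\theta\rangle=\max\{M|\theta|,(M|\theta|)^{-1}\}$ and $\phi(\theta)=\phi_0(M\theta)$. For periodic $f$ that is continuously differentiable away from zero, define
$$[f]_\beta=\sup_{\theta\in\Pi\setminus\{0\}}\frac{\|f\|+|\theta|\|f'\|}{\langle\theta\rangle^{\beta}},\qquad \|f\|_d^2=\frac1{2\pi}\int_\Pi\|f\|^2|z|^{-2d}d\theta,$$
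$$\mathcal Tf=f-\sum_hw_hf_he^{-\iota h\theta},\qquad \mathcal Uf=\mathcal Tf-\phi f .$$
The operator $\mathcal T$ annihilates constants, and $[fg]_{\beta+\beta'}\le[f]_\beta[g]_{\beta'}$.

Let $B^+=(B^*B)^{-1}B^*$, and let $P^\chi=BB^+$ have first row $K^\chi$. Let $F=z^dB$ have first row $F_1$. Then $K^\chi F=F_1$, $\|F\|\le C\sqrt n$, and
$$\mathcal E=\|(\mathcal TK)F\|_d^2+\frac1{2\pi}\int_\Pi(\mathcal TK)\Sigma_\xi(\mathcal TK)^*d\theta.\tag{4}$$

### A.1 Proof of (2) and Proposition 1

The oracle error is the sum of $K(L)\xi_t$ and the filter $(K-K^\chi)B$ applied to $u_t$. By Lemma B.1, both transfer functions have norm at most $Cn^{-1/2}|\theta|^{-d}$. This gives (2).

For Proposition 1, split $K$ using $\phi_0(h\theta)$. The part $\phi_0(h\theta)K$ has $L^1$ norm at most $C/|h|$. By Lemma B.1, the second derivative of the other part has $L^1$ norm at most $C|h|$. Two integrations by parts give $\|K_h\|\le C/|h|$.

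For sharpness take $q=1$, $G_j=1$, $\Sigma_\xi=I$, $d_1=d$, and $d_j=\tilde d$ for $j>1$. The first entry of $K$ is $k_n=\{1+(n-1)|z|^{2\Delta}\}^{-1}$. With $\theta_n=(n-1)^{-1/(2\Delta)}$, we have $k_n(\theta_nx)\to(1+|x|^{2\Delta})^{-1}$ locally uniformly. Put $a_h=|h|\sup_n\|K_h\|$. Parseval's identity gives
$$c\theta_n\le\int_\Pi|k_n(\theta+\theta_n)-k_n(\theta)|^2d\theta\le2\pi\sum_{h\ne0}a_h^2\min(4h^{-2},\theta_n^2).$$
If $a_h\to0$, the right side would be $o(\theta_n)$, a contradiction. ∎

### A.2 Proof of Proposition 2

(a) Lemma B.1 gives $[K]_0\le C$ and $[K-K^\chi]_0\le C/n$. By (4) and Lemma B.2,
$$\mathcal E\le2\|(\mathcal TK^\chi)F\|_d^2+Cn^{-1}M^{2d-1}+CM^{-1}.\tag{5}$$

Write $F=F(1/M)+F^\circ$. Then $K^\chi F(1/M)=F_1(1/M)+F_1^\circ-K^\chi F^\circ$. Since $\mathcal T$ commutes with multiplication by a constant matrix,
$$
\begin{aligned}
(\mathcal TK^\chi)F&=\mathcal TF^\circ_1-\mathcal T(K^\chi F^\circ)+(\mathcal TK^\chi)F^\circ\\
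&=\mathcal TF^\circ_1-\mathcal U(K^\chi F^\circ)+(\mathcal UK^\chi)F^\circ .
\end{aligned}
$$
In the second line the two terms $\phi K^\chi F^\circ$ have cancelled. Lemmas B.1 and B.3 give
$$[K^\chi]_\Delta\le\frac{C\Gamma}{\sqrt n},\qquad [F^\circ]_\eta\le\frac{C\sqrt n}{\log M},\qquad [F_1^\circ]_\eta\le\frac C{\log M}.$$
As $\Delta+\eta<1/2$, Lemma B.2(iii) bounds the $\|\cdot\|_d$ norm of each of the three terms by $C\Gamma M^{d-1/2}/\log M$. Finally, $M^{-1}\le C\Psi$.

(b) In (1) take $\delta=1/\log M$, $n_0=\lceil n/\Gamma^2\rceil$ and $\epsilon_j\equiv C_1/\Gamma$. Divide the remaining rows as evenly as possible. We use the notation of Lemma B.4.

Here $n_2s_2=s_1^2$. At $\theta=1/M$ we have $r\ge c$ and $V\le3n/\Gamma^2$. Hence $\varrho(1/M)\le C/C_1^2$, which is at most $c_0$ for a large constant $C_1$. Since $s_1/s_2=\Gamma/C_1$, the lemma gives $\mathcal E\ge c\Psi$. ∎

### A.3 Proof of Proposition 3

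The variable $\chi^M_{1t}-\chi^\infty_{1t}$ is exactly $N(0,\mathcal E)$. By (2), the normal limit holds whenever $n^{-1/2}$ and $\mathbb E|\widehat\chi_{1t}-\chi^M_{1t}|$ are both $o(\sqrt{\mathcal E})$. Put $\Gamma_0=\sqrt{n/n_0}$.

(a) Proposition 2 gives $\mathcal E\asymp\Psi$. Also $\Gamma_0^2\le\Gamma^2\le M$, so Lemma B.5 applies and
$$\frac{\mathbb E|\widehat\chi_{1t}-\chi^M_{1t}|}{\sqrt{\mathcal E}}\le C\sqrt{\frac M{TB_T\Psi}}+C\Gamma MB_T\log(1/B_T)\log M .$$
Both terms vanish, because (3) forces $M\le1/B_T$ eventually.

(b) We may assume $p>0$. Choose $a'$, and then $a$ close to $a'$, so that
$$p+m(\tfrac12-d)<a<a'<\min\{\tfrac1{2\kappa},m\Delta,b-m\},\qquad 2a'-(b-m)<a .$$
Fix $0<\delta\le\min(\Delta,\eta/4)$ with $m\delta<a'-a$. Let $S_0=\{\lceil k^{1/(1-2\kappa a')}\rceil:k\ge1\}$. Assign the other positive integers cyclically to $S_1,\dots,S_{q+1}$, and put $\epsilon_j=j^{-\kappa a}$. This defines one infinite panel. Constants in the rest of this proof may depend on it.

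For the first $n$ rows, $\Gamma_0\asymp T^{a'}$, $s_1\asymp nT^{-a}$, $s_2\asymp nT^{-2a}$ and $V(1/M)\le CnT^{-2a'}$. Therefore
$$\varrho(1/M)\le C\big(T^{-2m\delta}+T^{2(a+m\delta-a')}\big)\to0 .$$
Lemma B.4 gives $\sqrt{\mathcal E}\ge cT^{a-m(1/2-d)}$, so $T^{-p}\sqrt{\mathcal E}\to\infty$. Eventually $\Gamma_0^2\le M\le TB_T$, and Lemma B.5 gives
$$\mathbb E|\widehat\chi_{1t}-\chi^M_{1t}|\le C+CT^{2a'-(b-m)-m(1/2-d)}\log T=o(\sqrt{\mathcal E}).$$
The normal limit follows, and with it the claim. ∎

### A.4 Proof of Proposition 4

(a) Let $\widetilde D=z^dD$, $0<|\theta_1|\le|\theta_2|$ and $\|v\|=1$. The norms of $\widetilde D(\theta_2)G(\theta_1)v$ and $\widetilde D(\theta_2)G(\theta_2)v$ are both at least $c\sqrt n|\theta_2|^\Delta$, and they differ by at most $C\sqrt n|\theta_2|$. They are therefore comparable. Comparing $\widetilde D(\theta_1)$ with $\widetilde D(\theta_2)$ entrywise now yields
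$$c\|F(\theta_1)v\|\le\|F(\theta_2)v\|\le C|\theta_2/\theta_1|^\Delta\|F(\theta_1)v\| .$$
Thus $\|F(\theta)\|\le C\|F(1/M)\|\max(1,M|\theta|)^\Delta$, and Lemma B.1 gives $[K^\chi]_\Delta\le C/\sigma_q(F(1/M))$.

Write $(\mathcal TK^\chi)F=\phi F_1+(\mathcal UK^\chi)F$. The first term has squared $\|\cdot\|_d$ norm at most $CM^{2d-1}$. For the second, use the supremum bound of Lemma B.2(ii) on $|\theta|\le1/M$. Elsewhere use its integral bound, noting that $(M|\theta|)^{2\Delta}|\theta|^{-2d}\le M^{2d}$ there. The result follows from (5).

(b) The matrices $P$ and $P'=PP'+P'P$ have rank at most $2q$, so $[P]_0\le C$ also in Frobenius norm. Since $\|\Sigma\|\le Cn|z|^{-2d}$, the average error is at most $C\|\mathcal TP\|_d^2$, taken in Frobenius norm. Apply Lemma B.2(iii).

(c) Before truncation the error is $\phi_1(L)\xi_{1t}+(1-\phi_1(L))(\chi^\infty_{1t}-\chi_{1t})$, whose variance is at most $C(M^{-1/3}+n^{-1})$. Splitting at $|\theta|=1/M$ in Lemma B.2(i) gives $\|\mathcal Tf\|_d^2\le CM^{2d-2}\int\|f'\|^2$. By Lemma B.1, the truncation error is at most
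$$CM^{2d-2}\int_\Pi\big(|\phi_1'|^2+n\|((1-\phi_1)K)'\|^2\big)d\theta\le CM^{2d-2+(1+2\Delta)/3}\le CM^{-1/3}.\qquad∎$$

## Appendix B. Lemmas Used in Appendix A

### B.1 Regularity of the Projection

**Lemma B.1.** *Under Assumption 1, for $\theta\ne0$ and $k=0,1,2$,*
$$\|P^{(k)}\|\le C|\theta|^{-k},\qquad \|(P-P^\chi)^{(k)}\|\le Cn^{-1}|\theta|^{-k},$$
$$\|K^\chi\|+|\theta|\|(K^\chi)'\|\le C\min\{1,1/\sigma_q(F)\}\le C\min\{1,n^{-1/2}|\theta|^{-\Delta}\}.$$

*Proof.* Since $|z|\le2$, we have $\sigma_q^2(B)\ge n/(2A)$. Hence $B^{(k)}=H_kB$ with $\|H_k\|\le C|\theta|^{-k}$, where
$$H_1=D'D^{-1}+DG'B^+,\qquad H_2=D''D^{-1}+(2D'G'+DG'')B^+ .$$

Let $S=BB^*$, $\tau=n/(4A)$ and $n\ge8A^2$. Then $q$ eigenvalues of $\Sigma$ are at least $2\tau$, and the others are at most $\tau/2$. On $|\zeta|=\tau$, the resolvent $R=(\zeta-\Sigma)^{-1}$ has norm at most $2/\tau$. The product $RS=R(\zeta-\Sigma_\xi)-I$ is bounded, and so is $SR$. Moreover,
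$$\Sigma'=H_1S+SH_1^*+\Sigma_\xi',\qquad \Sigma''=H_2S+2H_1SH_1^*+SH_2^*+\Sigma_\xi''.$$

Expand $R'=R\Sigma'R$ and $R''=R\Sigma''R+2R\Sigma'R\Sigma'R$. In all terms but two, each $S$ can be paired with its own adjacent $R$, leaving at least one $R$ unpaired. The two exceptions sum to
$$2RH_1(S+SRS)H_1^*R,$$
and $S+SRS=SR(\zeta-\Sigma_\xi)$ has norm at most $C\tau$. Thus $\|R^{(k)}\|\le C\tau^{-1}|\theta|^{-k}$. The same bound holds for $R_\chi=(\zeta-S)^{-1}$.

The contour formula for eigenprojections (Kato, 1995) reads
$$I-P=\frac1{2\pi\iota}\oint_{|\zeta|=\tau}R\,d\zeta,\qquad P^\chi-P=\frac1{2\pi\iota}\oint_{|\zeta|=\tau}R\,\Sigma_\xi R_\chi\,d\zeta .$$
Differentiating gives the first two claims, and hence $\|K^\chi\|+|\theta|\|(K^\chi)'\|\le C$.

For the remaining bound, write $K^\chi=B_1B^+$, where the first row $B_1$ satisfies $\|B_1\|+|\theta|\|B_1'\|\le C|z|^{-d}$. Then use
$$(B^+)'=B^+\{H_1^*(I-P^\chi)-H_1P^\chi\},$$
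together with $\|B^+\|=|z|^d/\sigma_q(F)$ and $\sigma_q(F)\ge c\sqrt n|\theta|^\Delta$. ∎

### B.2 Fourier Remainders

**Lemma B.2.** *Let Assumption 2 hold, let $f$ take values in a Euclidean space of any dimension, and fix $0\le\beta<1/2$. Constants may depend on $\beta$.*

*(i) If $f$ is continuously differentiable on the whole circle, then*
$$\sup\|\mathcal Tf\|^2\le CM^{-1}\int\|f'\|^2,\qquad \int\|\mathcal Tf\|^2\le CM^{-2}\int\|f'\|^2.$$

*(ii) $\sup\|\mathcal Uf\|\le C[f]_\beta$ and $\int\|\mathcal Uf\|^2\le CM^{-1}[f]_\beta^2$.*

*(iii) $\|\langle\cdot\rangle^\eta\,\mathcal Uf\|_d\le CM^{d-1/2}[f]_\beta$ and $\|\langle\cdot\rangle^\eta\,\mathcal Tf\|_d\le CM^{d-1/2}[f]_\eta$.*

*Proof.* (i) We have $(1-w_h)^2/h^2\le\min(A^2M^{-2},h^{-2})$, and the sum of this over $h\ne0$ is at most $C/M$. Apply Cauchy–Schwarz and Parseval.

(ii) Write
$$\mathcal Uf=\mathcal T((1-\phi)f)-\sum_hw_h(\phi f)_he^{-\iota h\theta}.$$
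Because $\beta<1/2$, we have $\int\|((1-\phi)f)'\|^2\le CM[f]_\beta^2$, so (i) handles the first term. The second has at most $2M+1$ coefficients, each bounded by $\int\|\phi f\|\le C[f]_\beta/M$.

(iii) The weight $\langle\theta\rangle^{2\eta}|z|^{-2d}$ has integral at most $CM^{2d-1}$ over $|\theta|\le1/M$. Elsewhere it is at most $CM^{2d}$, since $\eta\le d$. So (ii) gives the first bound. For the second, add the term $\phi f$ and use
$$\int_{|\theta|\le2/M}\langle\theta\rangle^{4\eta}|\theta|^{-2d}d\theta\le CM^{2d-1},$$
which holds because $4\eta+2d<1$. ∎

**Lemma B.3.** *Under Assumption 1, $F^\circ=F-F(1/M)$ satisfies $[F^\circ]_\eta\le C\sqrt n/\log M$ and $[F_1^\circ]_\eta\le C/\log M$.*

*Proof.* Row $j$ of $F$ is $z^sG_j$ with $s=d-d_j\in[0,\Delta]$. For $|\theta|>M^{-1/2}$ it suffices to note that $\|F^\circ\|+|\theta|\|F'\|\le C\sqrt n$ and $\langle\theta\rangle^\eta\ge c\log M$.

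For $|\theta|\le M^{-1/2}$, the mean value inequality in the variable $\log z$ gives
$$|z^s-z(1/M)^s|+|\theta||(z^s)'|\le CsM^{-s/2}(1+\log\langle\theta\rangle)\le C\langle\theta\rangle^\eta/\log M,$$
uniformly in $s$. The variation of $G$ adds at most $C\sqrt nM^{-1/2}$. For the first row, use the bounds on $G_1$ and $G_1'$ instead. ∎

### B.3 The Truncation Error in the Example

For model (1), put $s_k=\sum_{j\in S_2}\epsilon_j^k$, $r=|z|^{2\delta}$, $V=n_0+n_3|z|^{2\Delta}$, and
$$\varrho(\theta)=\frac{n_2s_2-s_1^2}{n_1s_2}\,r+\frac V{s_2}\Big(\frac1r+\frac{n_2}{n_1}\Big).$$

**Lemma B.4.** *Let Assumption 2 hold and $\delta\le\min(\Delta,\eta/4)$. There is a constant $c_0>0$ such that $\varrho(1/M)\le c_0$ implies*
$$\sqrt{\mathcal E}\ge\frac{s_1}{4s_2}\,\delta M^{d-1/2}.$$

*Proof. Step 1: the filter.* Since $\Sigma_\xi=I$, we have $K=K^\chi=F_1(F^*F)^{-1}F^*$. Factors $3,\dots,q$ form a separate block and do not affect $K$. The leading $2\times2$ block of $F^*F$ is
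$$\begin{pmatrix}n_1+n_2r&rs_1\\ rs_1&rs_2+V\end{pmatrix},\qquad\text{with determinant }\ \mathsf D=rn_1s_2(1+\varrho).$$
Entry $j$ of $K$ therefore equals $-rs_1/\mathsf D$ on $S_1$, and $\bar z^{\delta}\{(n_1+n_2r)\epsilon_j-rs_1\}/\mathsf D$ on $S_2$. These entries sum to $-g$ over $S_1$ and to $z^{-\delta}g$ over $S_2$, where
$$g=\frac{s_1}{s_2}(1-\gamma),\qquad \gamma=\frac{\varrho}{1+\varrho}.$$

The first column of $F$ is $1$ on $S_1$, $z^\delta$ on $S_2$, and zero elsewhere. Keeping only this column in (4),
$$\sqrt{\mathcal E}\ge\|z^\delta\mathcal T(z^{-\delta}g)-\mathcal Tg\|_d\ge\frac{s_1}{s_2}\Big\{\|z^\delta\mathcal Tz^{-\delta}\|_d-\|z^\delta\mathcal T(z^{-\delta}\gamma)-\mathcal T\gamma\|_d\Big\}.\tag{6}$$

*Step 2: the main term.* For $0<s<1$, let $\psi_h(s)\ge0$ be the coefficients of $(1-L)^{-s}$. Since $1+s/l\ge(1+1/l)^s$, for $h\ge1$,
$$\psi_h(s)=\frac sh\prod_{l=1}^{h-1}\Big(1+\frac sl\Big)\ge sh^{s-1},\qquad \sum_{j=0}^{M-1}\psi_j(s)=\prod_{l=1}^{M-1}\Big(1+\frac sl\Big)\ge M^s .$$
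By Parseval, $\|z^\delta\mathcal Tz^{-\delta}\|_d^2=\sum_k c_k^2$, where
$$c_k=\sum_{h=0}^k(1-w_h)\psi_h(\delta)\psi_{k-h}(d-\delta).$$
All summands are nonnegative. For $2M<k\le3M$, keep those with $k-M<h\le k$, for which $w_h=0$. This gives $c_k\ge\frac\delta3M^{\delta-1}M^{d-\delta}$. Hence the first norm in the braces of (6) is at least $\frac\delta3M^{d-1/2}$.

*Step 3: the remainder.* By Cauchy–Schwarz, $n_2s_2\ge s_1^2$. So $\varrho$ is a nonnegative combination of powers $|z|^\beta$ with $|\beta|\le1$. With $\varrho_*=\varrho(1/M)$, it follows that $|\theta\varrho'|\le\varrho\le C\varrho_*\langle\theta\rangle$. Hence
$$|\gamma|+|\theta\gamma'|\le2\min(1,\varrho)\le2\varrho^{\eta/2},\qquad [\gamma]_{\eta/2}\le C\varrho_*^{\eta/2}.$$

Let $y=(Mz)^\delta$. From $|e^x-1|\le|x|e^{|x|}$ and $\delta\le\eta/4$, we get $[y^{\pm1}-1]_{\eta/2}\le C\delta$. Finally,
$$z^\delta\mathcal T(z^{-\delta}\gamma)-\mathcal T\gamma=(y-1)\mathcal T(y^{-1}\gamma)+\mathcal T((y^{-1}-1)\gamma).$$
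By Lemma B.2(iii), the $\|\cdot\|_d$ norm of this is at most $C\delta\varrho_*^{\eta/2}M^{d-1/2}$. Choose $c_0$ with $Cc_0^{\eta/2}\le1/12$ and return to (6). ∎

### B.4 The Estimation Error in the Example

**Lemma B.5.** *In model (1), let Assumptions 2 and 3 hold and put $\Gamma_0=\sqrt{n/n_0}$. If $\Gamma_0^2\le M\le TB_T$ and $B_T$ is sufficiently small, then*
$$\mathbb E|\widehat\chi_{1t}-\chi^M_{1t}|\le C\sqrt{\frac M{TB_T}}+C\,\Gamma_0^2M^{d+1/2}B_T\log(1/B_T).$$

*Proof.* Let $J=TB_T$ and $\nu=\Gamma_0B_T/|\theta|$, and let $O$ be the coordinate projection onto $S_0$. We first prove
$$\big(\mathbb E\|O(\widehat P-P)(\theta)\|^2\big)^{1/2}\le C\Gamma_0^{-1}J^{-1/2}|\theta|^{-\Delta}+C\min(1,\nu).\tag{7}$$
The left side is at most one, so we may assume $|\theta|>2\rho_W\Gamma_0B_T$.

*Step 1: a local regression.* Let $v_j$ be the weights $W((\theta-\lambda_j)/B_T)$, normalized to sum to one. Assumption 3 gives $v_j\le C/J$. Let $\mathbf X$ have columns $\sqrt{v_j}\,\widetilde X(\lambda_j)$, and define $\mathbf U$ and $\boldsymbol\Xi$ from $u$ and $\xi$ in the same way. Then $\widehat\Sigma(\theta)$ is a positive multiple of $\mathbf X\mathbf X^*$. With $B=B(\theta)$, define $\mathbf N$ and $\mathbf R$ by
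$$\mathbf X=B\mathbf U+\mathbf N,\qquad \mathbf N=\boldsymbol\Xi+\mathbf R .$$

We bound $\mathbf R$ by the usual Fejér kernel calculation (compare Robinson, 1995). The kernel satisfies $\mathsf F_T(x)\le C/(Tx^2)$, with distance measured on the circle. For $0\le s\le d$,
$$\int_\Pi\mathsf F_T(\omega-\lambda)|z(\omega)^{-s}-z(\lambda)^{-s}|^2d\omega\le CT^{-1}|\lambda|^{-2d-1}.$$
To see this, use the derivative bound $C|\lambda|^{-d-1}$ within distance $|\lambda|/2$ of $\lambda$. Elsewhere, bound the squared difference by $C(|\omega|^{-2d}+|\lambda|^{-2d})$.

Also $|z(\lambda_j)^{-s}-z(\theta)^{-s}|\le CB_T|\theta|^{-d-1}$ whenever $v_j>0$. Each row of $\mathbf R$ is therefore a centered Gaussian vector with expected squared norm at most
$$\mu^2=C|\theta|^{-2d}\Big(\frac{B_T^2}{\theta^2}+\frac1{T|\theta|}\Big).$$

Let $\sigma=\sigma_q(B)$. Pervasiveness gives $\sigma^2\ge cn$, and the rows with memory $d$ give $\sigma^2\ge cn_0|\theta|^{-2d}$. Put $\ell=J^{-1/2}+\nu\le2$. Since $\Gamma_0^2\le J$,
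$$n\mu^2/\sigma^2\le C(\nu^2+\nu\Gamma_0/J)\le C\ell^2 .$$

*Step 2: moments.* The Fourier transforms of $(u,\xi)$ at the positive frequencies $\lambda_j$ are independent standard complex Gaussian vectors, and those at $-\lambda_j$ are their conjugates. So every entry of $\mathbf U\mathbf U^*-I$, $\boldsymbol\Xi\mathbf U^*$ and $\boldsymbol\Xi\boldsymbol\Xi^*-I$ has $L^4$ norm at most $C(\sum v_j^2)^{1/2}\le CJ^{-1/2}$.

By Hölder's inequality and the equivalence of Gaussian moments, the entries of $\mathbf N\mathbf U^*$ have $L^4$ norm at most $C(J^{-1/2}+\mu)$. Those of $\mathbf N\mathbf N^*-I$ have $L^4$ norm at most $C(J^{-1/2}+\mu+\mu^2)$. For $Z\in\{I,O\}$ define
$$\alpha_Z=\frac{\|Z\mathbf N\mathbf U^*\|_F}{\sigma}+\frac{\|Z(\mathbf N\mathbf N^*-I)\|_F}{\sigma^2},\qquad \alpha=\alpha_I+\|\mathbf U\mathbf U^*-I\| .$$
Counting entries gives
$$\|\alpha\|_{L^4}\le C\ell,\qquad \|\alpha_O\|_{L^4}\le C\ell/\Gamma_0.\tag{8}$$

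*Step 3: perturbation.* This is a residual argument in the manner of Davis and Kahan (1970), restricted to the rows in $S_0$. Suppose that $\alpha\le1/64$, and take $n$ large enough that $\sigma\ge8$. Then $\|\mathbf N\|\le\sigma/4$ and $\sigma_q(\mathbf U)\ge3/4$, so $\sigma_q(\mathbf X)\ge\sigma/2>\sigma_{q+1}(\mathbf X)$.

Let $\widehat V$ and $\widehat\Lambda$ hold the $q$ leading eigenvectors and eigenvalues of $\mathbf X\mathbf X^*$. Since $(I-P)B=0$, the eigenvector equation gives
$$(I-P)\widehat V=(I-P)\mathbf Z,\qquad \mathbf Z=(\mathbf N\mathbf U^*B^*+\mathbf N\mathbf N^*-I)\widehat V(\widehat\Lambda-I)^{-1}.$$
Here $\|(\widehat\Lambda-I)^{-1}\|\le C/\sigma^2$ and
$$\|B^*\widehat V(\widehat\Lambda-I)^{-1}\|\le2\|(\mathbf X-\mathbf N)^*\widehat V(\widehat\Lambda-I)^{-1}\|\le C/\sigma .$$
Hence $\|\mathbf Z\|\le C\alpha$ and $\|O\mathbf Z\|\le C\alpha_O$. The two projections have equal rank, so $\|\widehat P-P\|=\|(I-P)\widehat V\|\le C\alpha$.

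Using $\widehat P-P=(I-P)\widehat P-P(I-\widehat P)$, we obtain
$$\|O(\widehat P-P)\|\le C(\alpha_O+\|OP\|\alpha+\alpha^2).$$
The term $\alpha^2$ makes this valid on $\{\alpha>1/64\}$ as well. All rows of $P$ in $S_0$ equal $K$, so Lemma B.1 gives $\|OP\|\le\min(1,C\Gamma_0^{-1}|\theta|^{-\Delta})$. Now (8) and $J^{-1}\le\Gamma_0^{-1}J^{-1/2}$ prove (7).

*Step 4: integration.* Let $Y(\theta)=\sum_hw_he^{\iota h\theta}X_{t-h}$. Then $\widehat\chi_{1t}-\chi^M_{1t}$ is the first coordinate of $(2\pi)^{-1}\int(\widehat P-P)Y\,d\theta$. The coordinates of this vector in $S_0$ are exchangeable, so
$$\mathbb E|\widehat\chi_{1t}-\chi^M_{1t}|\le n_0^{-1/2}\int_\Pi\big(\mathbb E\|O(\widehat P-P)\|^2\big)^{1/2}\big(\mathbb E\|Y\|^2\big)^{1/2}d\theta.\tag{9}$$

Parseval gives $\int\mathbb E\|Y\|^2d\theta\le CnM$. The polynomial $\sum w_he^{\iota h\omega}$ has supremum at most $3M$ and squared $L^2$ norm at most $CM$, while $\operatorname{tr}\Sigma(\omega)\le Cn|\omega|^{-2d}$. Splitting the spectral integral at $|\omega|=1/M$ therefore gives $\sup_\theta\mathbb E\|Y\|^2\le CnM^{1+2d}$.

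Insert (7) into (9). By Cauchy–Schwarz and $2\Delta<1$, its first term contributes at most $C\sqrt{M/J}$. Since $\int\min(1,\nu)\,d\theta\le C\Gamma_0B_T\log(1/B_T)$, its second term contributes at most $C\Gamma_0^2M^{d+1/2}B_T\log(1/B_T)$. ∎
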